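\documentclass[pre,twocolumn,amsmath,amssymb]{revtex4}

\begin{document}
\title{Nonequilibrium Equalities with Feedback Control\\ from a Single Bayesian Recursion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the generalized detailed fluctuation theorem of Sagawa and Ueda for classical systems under repeated measurement and feedback. As in their work, time is discretized, the fluctuation theorem for fixed protocols is assumed, and the measurements have no back-action. The dynamics and the measurements may be non-Markovian, and there may be several heat baths. The proof is one recursion for the distribution of the whole trajectory conditioned on the outcomes. It replaces the two identities on which the standard derivation rests, and it needs no model of the measurement error. Integrating the result gives the generalized Jarzynski equality with mutual information if no outcome has zero likelihood, and the one with the efficacy parameter if the measurements are memoryless and symmetric under time reversal.
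\end{abstract}

\maketitle

\section{Introduction}

A controller that observes a small thermodynamic system can do better than one that follows a fixed schedule. The classic illustration is the Szilard engine~\cite{Szilard}, which turns one bit of information into $k_{\rm B}T\ln 2$ of work. A conversion of this kind has been demonstrated with a colloidal particle~\cite{Toyabe}.

The gain from feedback is governed by exact equalities. Sagawa and Ueda extended the Jarzynski equality~\cite{Jarzynski1} to processes with one measurement~\cite{SU2010}, and Horowitz and Vaikuntanathan treated repeated measurements on Markovian systems~\cite{HV}. Sagawa and Ueda then covered non-Markovian dynamics and measurements with several heat baths~\cite{SU}. Their main theorem states that the ratio of the backward to the forward probability is $e^{-\sigma-I_{\rm c}}$. Here $\sigma$ is the entropy production, and $I_{\rm c}$ is the sum of the information gained in the individual measurements.

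The standard derivation introduces an auxiliary product $P_{\rm c}$ of measurement likelihoods and establishes two identities for it. One factorizes the joint distribution of the trajectory and the outcomes, and the other puts $I_{\rm c}$ in closed form. The briefest treatments that we know~\cite{PS,Almanza} quote the first identity and adopt the second as a definition.

In this paper, we prove the theorem under the hypotheses of Ref.~\cite{SU} without $P_{\rm c}$ and without either identity. We follow the distribution that the controller assigns to the past trajectory. A measurement multiplies it by the exponential of the information gained, and a time step multiplies it by a transition probability. Collecting the factors proves the theorem. The equalities themselves are known, and so is the recursion, which belongs to Bayesian filtering~\cite{Doucet}. Our contribution is the direct passage from one to the other.

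The remaining sections are arranged in the following way.

In Secs.~II and III, we fix the notation and state the two hypotheses: the fluctuation theorem for fixed protocols and the absence of back-action.

In Sec.~IV, we prove the main theorem. We then deduce the other general results of Ref.~\cite{SU}, each under the additional conditions that it needs, and compare the proof with earlier ones.

In Sec.~V, we work out a Szilard engine with repeated measurements, and in Sec.~VI we summarize.

In Appendix A, we show that the absence of back-action is also necessary for the theorem when $\sigma$ is finite.

\section{Stochastic Thermodynamics without Feedback}

This section recalls the setting of Ref.~\cite{SU} for a protocol that is fixed in advance.

\subsection{Dynamics}

A classical system is coupled to heat baths with inverse temperatures $\beta_i$. Its state at time $t_n$ is $x_n$, where $n=0,\dots,N$. We write $X_n:=(x_0,\dots,x_n)$ and $X:=X_N$. Between $t_n$ and $t_{n+1}$, the external parameters have the value $\lambda_n$, and the system moves with transition probability
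\begin{equation}
w_n:=w[x_{n+1}|X_n,\lambda_n],
\end{equation}
which may depend on the entire past $X_n$. For a protocol $\Lambda:=(\lambda_0,\dots,\lambda_{N-1})$ and an initial distribution $P_0$, the trajectory has probability
\begin{equation}
P[X|\Lambda]:=P_0[x_0]\prod_{n=0}^{N-1}w_n .
\label{path}
\end{equation}
For continuous variables, probabilities are densities and equalities hold almost everywhere. For discrete variables, integrals are sums.

\subsection{Backward Control and Fluctuation Theorem}

An asterisk denotes time reversal, with $dx^\ast=dx$. The reversed trajectory is $X^\dagger:=(x_N^\ast,\dots,x_0^\ast)$. The backward experiment starts from a distribution $P_0^\dagger$ and uses the protocol $\Lambda^\dagger:=(\lambda_{N-1}^\ast,\dots,\lambda_0^\ast)$. We denote its normalized path probability by $P^\dagger[\,\cdot\,|\Lambda^\dagger]$. The entropy production is
\begin{equation}
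\sigma:=\ln P_0[x_0]-\ln P_0^\dagger[x_N^\ast]-\sum_i\beta_iQ_i[X,\Lambda],
\end{equation}
where $Q_i$ is the heat taken from bath $i$.

Our first hypothesis is the ordinary detailed fluctuation theorem~\cite{Crooks,Jarzynski2,Seifert}. For each fixed protocol and backward preparation under consideration,
\begin{equation}
P^\dagger[X^\dagger|\Lambda^\dagger]=e^{-\sigma}P[X|\Lambda].
\label{H1}
\end{equation}
This relation involves neither measurement nor feedback, and it is also the hypothesis of Ref.~\cite{SU}. Its right-hand side is read as zero where $P[X|\Lambda]=0$, as is already required for $\langle e^{-\sigma}\rangle=1$ without feedback.

For a single bath and canonical $P_0$ and $P_0^\dagger$, the first law gives $\sigma=\beta(W-\Delta F)$, with $W$ the work done on the system and $\Delta F$ the free-energy difference.

\section{Measurement and Feedback Control}

We now add a detector and a controller. From here on, $P$ without a protocol in its argument refers to the experiment with feedback.

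\subsection{Formulation}

Let $y_n$ be the outcome at time $t_n$. If nothing is measured at that time, $y_n$ is a fixed blank symbol. We write $Y_n:=(y_0,\dots,y_n)$, take $Y_{-1}$ to be empty, and call $Y:=Y_N$ the record. The variables are generated in the order $x_0,y_0,x_1,y_1,\dots$, with $x_0$ drawn from $P_0$. The likelihood $P[y_n|X_n,Y_{n-1}]$ is arbitrary. Reference~\cite{SU} treats the case in which it does not depend on $Y_{n-1}$.

The controller sets $\lambda_n=\lambda_n(Y_n)$, so that each record determines a protocol $\Lambda(Y)$. Our second hypothesis is that the outcomes act on the system only through this choice:
\begin{equation}
P[x_{n+1}|X_n,Y_n]=w[x_{n+1}|X_n,\lambda_n(Y_n)].
\label{H2}
\end{equation}
This is the rule that defines feedback without measurement back-action. We use $\langle\cdots\rangle$ for the average over all runs and $\langle\cdots\rangle_Y$ for the average conditioned on $Y$.

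\subsection{Mutual Information}

The information gained at time $t_n$ and its total are defined by~\cite{CaoFeito,HV,SU}
\begin{equation}
I_n:=\ln\frac{P[y_n|X_n,Y_{n-1}]}{P[y_n|Y_{n-1}]},\qquad
I_{\rm c}:=\sum_{n=0}^{N}I_n .
\label{info}
\end{equation}
A blank outcome gives $I_n=0$, and a vanishing likelihood gives $e^{I_n}=0$. The denominators are positive and finite with probability one. We work with such records unless we say otherwise.

\section{Nonequilibrium Equalities with Feedback}

This section contains the proof. We obtain the theorem with mutual information in Sec.~IV~A, and integrate it to obtain the theorem with the efficacy parameter in Sec.~IV~B.

\subsection{Fluctuation Theorem with Mutual Information}

Given a forward record $Y$, we run the protocol $\Lambda(Y)^\dagger$ without feedback, from an initial distribution that may depend on $Y$. Let $P_Y^\dagger$ be the path probability of this run, and let $\sigma$ be evaluated with the same protocol and preparation. The backward distribution is
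\begin{equation}
P^\dagger[X^\dagger,Y]:=P_Y^\dagger[X^\dagger]\,P[Y].
\end{equation}
The main theorem of Ref.~\cite{SU} is the following. \textit{If Eqs.~(\ref{H1}) and (\ref{H2}) hold, then, wherever $P[X,Y]>0$,}
\begin{equation}
\frac{P^\dagger[X^\dagger,Y]}{P[X,Y]}=e^{-\sigma-I_{\rm c}}.
\label{DFT}
\end{equation}

To prove it, we fix $Y$ and apply first the Bayes rule and then Eq.~(\ref{H2}):
\begin{equation}
\begin{split}
P[X_{n+1}|Y_{n+1}]&=e^{I_{n+1}}P[X_{n+1}|Y_n]\\
&=e^{I_{n+1}}\,w_n\,P[X_n|Y_n].
\end{split}
\label{rec}
\end{equation}
Starting from $P[x_0|y_0]=e^{I_0}P_0[x_0]$, this recursion gives
\begin{equation}
P[X|Y]=e^{I_{\rm c}}P[X|\Lambda(Y)].
\label{post}
\end{equation}
We multiply by $e^{-\sigma}$ and use Eq.~(\ref{H1}) at $\Lambda=\Lambda(Y)$:
\begin{equation}
e^{-\sigma}P[X|Y]=e^{I_{\rm c}}P_Y^\dagger[X^\dagger].
\label{main}
\end{equation}
This is Eq.~(\ref{DFT}) with the common factor $P[Y]$ canceled, and the proof is complete.

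The division that leads from Eq.~(\ref{main}) to Eq.~(\ref{DFT}) is legitimate, because $P[X|Y]>0$ implies $e^{I_{\rm c}}>0$ by Eq.~(\ref{post}). Equation~(\ref{main}) itself also holds on trajectories of zero probability. We now read off its consequences.

Averaging the logarithm of Eq.~(\ref{DFT}) gives the feedback version of the equality of Kawai, Parrondo, and Van den Broeck~\cite{KPB}:
\begin{equation}
\langle\sigma+I_{\rm c}\rangle=\int dXdY\,P[X,Y]\ln\frac{P[X,Y]}{P^\dagger[X^\dagger,Y]}.
\label{KPB}
\end{equation}
The right-hand side is the relative entropy of two normalized distributions. When $\langle\sigma\rangle$ and $\langle I_{\rm c}\rangle$ are finite, we therefore have the generalized second law
\begin{equation}
\langle\sigma\rangle\geq-\langle I_{\rm c}\rangle,
\label{second}
\end{equation}
with equality exactly when the two distributions coincide. Relations (\ref{DFT}), (\ref{KPB}), and (\ref{second}) use Eq.~(\ref{H1}) only on trajectories that occur in the forward process.

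Next we divide Eq.~(\ref{main}) by $e^{I_{\rm c}}$ where it is positive, and integrate over $X$:
\begin{equation}
\langle e^{-\sigma-I_{\rm c}}\rangle_Y=\int_{I_{\rm c}>-\infty}dX\,P_Y^\dagger[X^\dagger].
\label{defect}
\end{equation}
Suppose that no likelihood vanishes:
\begin{equation}
P[y_n|X_n,Y_{n-1}]>0\quad\text{for all arguments}.
\label{pos}
\end{equation}
The integral in Eq.~(\ref{defect}) is then unrestricted and equals one. Averaging over $Y$, and treating Eq.~(\ref{post}) in the same way, we obtain
\begin{equation}
\langle e^{-\sigma-I_{\rm c}}\rangle=1,\qquad\langle e^{-I_{\rm c}}\rangle=1.
\label{IFT}
\end{equation}
Reference~\cite{SU} imposes the same positivity condition when the average is taken over runs that actually occur. Without it, Eq.~(\ref{defect}) gives the known correction for absolute irreversibility~\cite{Murashita,Almanza}.

Under condition (\ref{pos}), Eq.~(\ref{IFT}) forces a constant $\sigma+I_{\rm c}$ to be zero. The bound (\ref{second}) is then attained exactly when $\sigma+I_{\rm c}$ has no fluctuations. Moreover, any Gaussian variable $A$ satisfies
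\begin{equation}
C[A]:=-\ln\langle e^{-A}\rangle=\langle A\rangle-\tfrac12{\rm Var}\,A.
\label{gauss}
\end{equation}
For Gaussian $\sigma+I_{\rm c}$, Eq.~(\ref{IFT}) thus becomes the fluctuation-dissipation relation $\langle\sigma+I_{\rm c}\rangle=\frac12{\rm Var}(\sigma+I_{\rm c})$.

In the isothermal case $\sigma=\beta(W-\Delta F)$, where $\Delta F$ may depend on $Y$, relations (\ref{IFT}) and (\ref{second}) read
\begin{gather}
\langle e^{-\beta(W-\Delta F)-I_{\rm c}}\rangle=1,\\
\langle W\rangle\geq\langle\Delta F\rangle-k_{\rm B}T\langle I_{\rm c}\rangle.
\end{gather}
Only the first of these needs condition (\ref{pos}).

\subsection{Fluctuation Theorem with Efficacy Parameter}

For the second family of equalities, we make the same additional assumptions as Ref.~\cite{SU}. The measurements are memoryless and symmetric under time reversal:
\begin{equation}
P[y_n|X_n,Y_{n-1}]=p_n[y_n|x_n]=p_n[y_n^\ast|x_n^\ast],
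\label{sym}
\end{equation}
with $dy^\ast=dy$. Condition (\ref{pos}) is not assumed.

In the backward run for the record $Y$, we repeat the $n$th measurement at time $t_{N-n}$ without acting on its result. The reversed record $Y^\dagger:=(y_N^\ast,\dots,y_0^\ast)$ then appears with probability
\begin{equation}
P_Y^\dagger[Y^\dagger]=\int dX\,P_Y^\dagger[X^\dagger]\prod_{n=0}^Np_n[y_n^\ast|x_n^\ast].
\label{back}
\end{equation}
By Eqs.~(\ref{info}) and (\ref{sym}), the product equals $P[Y]e^{I_{\rm c}}$. The integral of Eq.~(\ref{main}) over $X$ is therefore
\begin{equation}
e^{-\sigma'[Y]}:=\langle e^{-\sigma}\rangle_Y=\frac{P_Y^\dagger[Y^\dagger]}{P[Y]},
\label{coarse}
\end{equation}
which is the coarse-grained detailed fluctuation theorem. Averaging over $Y$, we obtain
\begin{equation}
\langle e^{-\sigma}\rangle=\gamma:=\int dY\,P_Y^\dagger[Y^\dagger],
\label{gamma}
\end{equation}
where the efficacy parameter $\gamma$ may be infinite.

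The last integral includes records that never occur in the forward process, so we check that they contribute nothing. Let $m$ be the first index with $P[y_m|Y_{m-1}]=0$. Then $p_m[y_m|x_m]P[X_m|Y_{m-1}]$ vanishes for almost every $X_m$. By the recursion (\ref{rec}) up to that step, this expression is a positive multiple of $P_0\prod_{n<m}w_n\prod_{n\leq m}p_n$. Hence $P[X|\Lambda(Y)]\prod_np_n$ vanishes, and by Eq.~(\ref{H1}) so does the integrand of Eq.~(\ref{back}).

When the averages are finite, Jensen's inequality applied to Eqs.~(\ref{coarse}) and (\ref{gamma}) gives
\begin{equation}
\langle\sigma\rangle\geq\langle\sigma'\rangle
=\int dY\,P[Y]\ln\frac{P[Y]}{P_Y^\dagger[Y^\dagger]}\geq-\ln\gamma.
\end{equation}
For Gaussian $\sigma$, Eq.~(\ref{gauss}) gives $\langle\sigma\rangle+\ln\gamma=\frac12{\rm Var}\,\sigma$. If condition (\ref{pos}) holds as well, Eqs.~(\ref{IFT}) and (\ref{gamma}) combine into
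\begin{equation}
C[\sigma]+C[I_{\rm c}]-C[\sigma+I_{\rm c}]=-\ln\gamma.
\end{equation}
When $\sigma$ and $I_{\rm c}$ are jointly Gaussian, the left-hand side is their covariance.

We close this section by comparing the proof with earlier work. Reference~\cite{SU} defines $P_{\rm c}[Y|X]:=\prod_nP[y_n|X_n]$, which under feedback differs from the conditional probability $P[Y|X]$. It then establishes
\begin{equation}
\begin{split}
P[X,Y]&=P_{\rm c}[Y|X]\,P[X|\Lambda(Y)],\\
I_{\rm c}&=\ln\bigl(P_{\rm c}[Y|X]/P[Y]\bigr),
\end{split}
\label{old}
\end{equation}
and eliminates $P_{\rm c}$ between the two lines. Reference~\cite{HV} takes the same route for Markovian systems. The compact treatments in Refs.~\cite{PS,Almanza} start from Eq.~(\ref{old}). To prove the theorem for the sum of information gains (\ref{info}), they must be supplemented with derivations of both lines. In Sec.~IV~A, the recursion (\ref{rec}) replaces the auxiliary quantity, the two derivations, and the elimination.

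The saving is a modest one, since the standard proof is already elementary and the two arguments are related by the Bayes rule. It concerns the main theorem (\ref{DFT}). The efficacy parameter is defined through a product of likelihoods, so this product returns in Sec.~IV~B, where our derivation is comparable to that of Ref.~\cite{PS}. We claim no novelty for allowing detectors with memory, which the frameworks of Refs.~\cite{PS,ItoSagawa} also admit.

The closest earlier argument is that of Abreu and Seifert~\cite{AbreuSeifert}. They condition on the record and write each information gain as a ratio of posterior to prior, a form also used in Ref.~\cite{HV}. Their posteriors refer to the current state. They obtain the integral equality for Markov jump processes by cutting the trajectory at the measurement times and applying a fluctuation theorem to each piece. With the posterior of the whole trajectory, the cutting, the sums over intermediate states, and the Markov property all become unnecessary, and the detailed theorem results.

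Equation~(\ref{post}) has also appeared before. Liu, Zeng, and Wang deduce it from Eq.~(\ref{old})~\cite{Liu}, and Ref.~\cite{PS} uses an equivalent formula as a definition. Its averaged form is a known expression~\cite{Naiss} for Massey's directed information~\cite{Massey}.

\section{Example}

We illustrate the formulas with a Szilard engine that is measured several times, with arbitrarily correlated errors. The cycle has three steps.

\textit{Step 1: Partition.} A box holds one particle at temperature $T$. A barrier is placed at its center, and the particle is trapped on side $x=0$ or $x=1$ with equal probability.

\textit{Step 2: Measurements.} The side is measured repeatedly, which gives a record $Y$ from a finite set. Since $x$ does not change, Eq.~(\ref{post}) gives $I_{\rm c}=\ln(2P[x|Y])$.

\textit{Step 3: Feedback.} The barrier is moved quasi-statically until side $x$ occupies a fraction $v(x|Y)>0$ of the box, with $v(0|Y)+v(1|Y)=1$. It is then removed. The extracted work is $k_{\rm B}T\ln[2v(x|Y)]$, so that $\sigma=-\ln[2v(x|Y)]$.

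In the backward run, the particle is trapped on side $x$ with probability $v(x|Y)$. Both sides of Eq.~(\ref{main}) thus equal $2v(x|Y)P[x|Y]$, and
\begin{equation}
\langle\sigma+I_{\rm c}\rangle_Y=\sum_xP[x|Y]\ln\frac{P[x|Y]}{v(x|Y)}.
\end{equation}
The bound (\ref{second}) is attained when the volumes match the posterior probabilities. This recovers the optimal protocol of Ref.~\cite{SU} and the proportional-betting rule of Ref.~\cite{Vinkler}.

For a single error-free measurement with outcome $y$, we find $\langle e^{-\sigma-I_{\rm c}}\rangle_y=v(y|y)<1$. This agrees with Eq.~(\ref{defect}), and shows that condition (\ref{pos}) cannot simply be omitted from Eq.~(\ref{IFT}).

\section{Conclusions}

We have derived the generalized detailed fluctuation theorem (\ref{DFT}) from the fixed-protocol relation (\ref{H1}) and the feedback rule (\ref{H2}) by the single recursion (\ref{rec}). Conditioning on the record multiplies the fixed-protocol path probability by $e^{I_{\rm c}}$, whereas time reversal multiplies it by $e^{-\sigma}$. The theorem is the ratio of these two factors.

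The two integral equalities are two integrals of Eq.~(\ref{main}). Dividing by $e^{I_{\rm c}}$ first gives the equality with mutual information, provided that the likelihoods are positive. Integrating directly gives the equality with the efficacy parameter, provided that the measurements satisfy Eq.~(\ref{sym}).

\appendix

\section{Necessity of the Absence of Back-Action}

The proof used one property of the feedback loop, Eq.~(\ref{H2}). Here we show that the theorem in turn implies this property.

Consider any process for $x_0,y_0,x_1,y_1,\dots$ with $x_0$ drawn from $P_0$, and put $u_n:=P[x_{n+1}|X_n,Y_n]$. Define $w_n$, $P_Y^\dagger$, and $\sigma$ as before from the dynamics at the fixed protocol $\Lambda(Y)$. Assume that Eq.~(\ref{H1}) holds and that $\sigma$ is finite.

The recursion (\ref{rec}) is valid without any hypothesis once $w_n$ is replaced by $u_n$. Hence
\begin{equation}
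\frac{P^\dagger[X^\dagger,Y]}{P[X,Y]}=e^{-\sigma-I_{\rm c}}\prod_{n=0}^{N-1}\frac{w_n}{u_n}.
\end{equation}
If Eq.~(\ref{DFT}) holds, the product equals one with probability one, and so
\begin{equation}
\sum_{n=0}^{N-1}\Bigl\langle\ln\frac{u_n}{w_n}\Bigr\rangle=0.
\end{equation}
The $n$th term is the relative entropy of two distributions of $x_{n+1}$, averaged over $(X_n,Y_n)$. Every term is nonnegative and must therefore vanish. The two distributions then agree for almost every $(X_n,Y_n)$, which is Eq.~(\ref{H2}).

\end{document}
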